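# Speed Limits of Feedback in Varying Environments

Claude

*Autonomous unpublished manuscript*

**Abstract**

Event-learning hands large changes of the environment to a feedback controller, so that the learner only faces an ε-MDP. The known guarantee needs prior knowledge of the directions in which the inputs act, and an unspecified small time step. We study how fast the environment may change when these directions are unknown. The plant is a fully actuated, exactly observed, first-order system in discrete time, with $m$ unconstrained inputs and bounded disturbances. Its input matrix has singular values in a fixed interval $[1,\kappa]$ and changes by at most $\rho<1$ per step, up to a scalar gain. For deterministic controllers, bounded tracking ends at a critical $\rho$ that lies asymptotically between $\pi/m$ and $2\pi/m$. It is asymptotic to $\pi/m$ if the state dimension is $o(m)$. Randomized controllers track for every $\rho<1$, with error polynomial in $m$ if the matrices are fixed in advance. If the matrices may depend on the past, the minimax root-mean-square error is $(1-\rho^2)^{-(1+o(1))m/2}$, provided that $\rho$ stays away from one and $m\rho^2/\log m\to\infty$. As an application, we obtain an ε-MDP with explicit ε and no sign condition.

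**Keywords:** ε-MDP, event-learning, SDS controller, unknown control direction, randomized control, minimax lower bounds

## 1. Introduction

A reinforcement learning agent is usually analyzed in an environment that does not change. Szita et al. (2002) proposed a two-part treatment of environments that do. Small changes of the transition probabilities are left to the learner, and are described by the ε-MDP model. Large and sudden changes are removed before the learner sees them. In *event-learning* the agent chooses desired successor states, and a feedback controller has to reach them.

The second part rests on two assumptions. The static and dynamic state (SDS) feedback controller of Szepesvári et al. (1997) needs a *sign-proper* approximate inverse dynamics, so it must know roughly in which direction each input acts. It also needs a sufficiently small time step, and no size is given for it. This leaves a basic question unanswered: how fast can the environment change before feedback, of any design, is unable to compensate?

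We study this question for the sampled tracking problem that underlies event-learning, without any knowledge of signs. The plant is of first order, fully actuated and exactly observed. Its $m$ inputs are unconstrained. The unknown input matrix has singular values in a fixed interval $[1,\kappa]$ and changes by at most $\rho$ per step, apart from jumps of a scalar gain. The controller knows only $\rho$ and $\kappa$. There are three regimes.

1. **Deterministic controllers** have a speed limit of order $1/m$. Below $(1-o(1))\pi/m$ the error can be kept bounded. Above $(1+o(1))2\pi/m$ every controller can be forced to diverge. The constant $\pi$ is sharp when the state dimension is $o(m)$ (Theorem 3.4).
2. **Randomized controllers, with matrices fixed in advance,** achieve error polynomial in $m$ for each fixed $\rho<1$ (Theorem 3.5).
3. **Randomized controllers, with matrices that may depend on the past,** have minimax root-mean-square error
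$$(1-\rho^2)^{-(1+o(1))m/2},$$
if $\rho$ stays away from one and $m\rho^2/\log m\to\infty$. The error is polynomial in $m$ exactly when $\rho=O(\sqrt{\log m/m})$ (Theorem 3.8).

The third statement is the main result. Its upper bound comes from a controller that tries random inputs until one has an effect too strong to be reversed in a single step. The lower bound shows that no use of memory or identification improves the exponent of this blind search. It holds even for square orthogonal input matrices, where every step reveals a whole matrix-vector product. To prove it, we construct a slowly moving random rotation that renews its randomness while it is being observed.

Section 2 fixes the setting, and Section 3 proves the three results. Section 4 applies them to event-learning. Section 5 compares them with earlier work. Two lemmas on random rotations are proved in the appendices.

## 2. Preliminaries

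We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

### 2.1 ε-MDPs

Let $P$ be the transition function of a finite MDP, called the base MDP. An environment with the same states and actions is an *ε-MDP* if, whenever action $a$ is taken in state $x$, the law of the next state is within $L_1$ distance ε of $P(x,a,\cdot)$ (Kalmár et al., 1998, Szita et al., 2002). We allow this law to depend on the history.

### 2.2 The Tracking Problem

Consider the sampled plant
$$x_{t+1}=x_t+\Delta\,(f_t+B_tu_t),\qquad x_t\in\mathbb R^n,\quad u_t\in\mathbb R^m, \tag{1}$$
where $1\le n\le m$ and $m\ge2$. The drift $f_t$ is bounded, and the state should follow a reference path of bounded speed. Subtracting the reference and rescaling gives the error equation
$$e_{t+1}=e_t+B_tu_t+d_t,\qquad e_0=0,\qquad |d_t|\le1. \tag{2}$$

A *randomized controller* chooses $u_t$ as a measurable function of $e_0,\dots,e_t$ and a private random seed. A *deterministic controller* has no seed. Memory and computation are unrestricted.

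### 2.3 Rotations

A rotation is an element of $SO(m)$. It acts on mutually orthogonal planes by angles in $[0,\pi]$ and fixes their orthogonal complement. Multiplying these angles by $s\in[0,1]$ defines a fractional power, which fixes every vector that the rotation fixes.

Let $\angle(G,G')$ be the largest angle between $Gv$ and $G'v$ over unit vectors $v$. This is a metric on $SO(m)$, invariant under left and right multiplication. It equals the largest rotation angle of $G^\top G'$.

## 3. Feedback in Varying Environments

Fix $\kappa\ge1$ and $0\le\rho<1$, and put $\theta=\arcsin\rho$.

**Definition 3.1** *A sequence of $n\times m$ matrices $B_t$ is $\rho$-varying if, for every $t$,*

1. *$|z|\le|B_t^\top z|\le\kappa|z|$ for all $z\in\mathbb R^n$, and*
2. *$\|B_t-\lambda_tB_{t+1}\|\le\rho$ for some $\lambda_t>0$.*

The choice $\lambda_t=1$ gives the usual bound on the change per step. Other values allow sudden changes of the overall gain, such as a change of mass.

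An *environment* chooses $B_t$ and $d_t$, possibly at random, as functions of $u_0,\dots,u_{t-1}$. The matrices must be $\rho$-varying, and $|d_t|\le1$. The environment does not see the controller's seed. It is *oblivious* if the sequence $(B_t)$ is fixed in advance. Define
$$\mathcal E_{\rm rand}=\inf_{\text{controllers}}\ \sup_{\text{environments}}\ \sup_t\ \big(\mathbb E|e_t|^2\big)^{1/2}.$$
Let $\mathcal E_{\rm obl}$ be the same quantity with the supremum restricted to oblivious environments. Both are at least one, because $d_0$ can be either of two opposite unit vectors.

**Lemma 3.2** *Let $(B_t)$ be $\rho$-varying and let $z,w$ be unit vectors. Put $a=B_t^\top z$ and $a'=B_{t+1}^\top z$.*

1. *The angle between $a$ and $a'$ is at most $\theta$.*
2. *If $\langle a,w\rangle\ge\rho+\delta$ with $\delta>0$, then $\langle a',w\rangle\ge\delta/(2\kappa)$.*

*Moreover, if $G_t\in SO(m)$ and $\angle(G_t,G_{t+1})\le\theta$ for all $t$, then the first $n$ rows of $G_t$ form a $\rho$-varying sequence.*

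**Proof** We have $|a-\lambda_ta'|\le\rho\le|a|\sin\theta$, which gives the first claim. Also $\lambda_t\le|\lambda_ta'|\le\kappa+\rho\le2\kappa$ and $\lambda_t\langle a',w\rangle\ge\delta$, which gives the second.

For the last claim take $\lambda_t=\cos\theta$. Each eigenvalue $\exp(\mathrm i\psi)$ of $G_t^\top G_{t+1}$ has $|\psi|\le\theta$, so
$$|1-\cos\theta\exp(\mathrm i\psi)|^2=1-2\cos\theta\cos\psi+\cos^2\theta\le\rho^2.\qquad\blacksquare$$

All our controllers work in rounds. Let $e$ be the error at the start of a round, and let $z=e/|e|$, with $z$ an arbitrary unit vector if $e=0$. Fix $\delta\in(0,1]$. To *probe* a unit vector $w$ at time $t$ means to apply $u_t=w/\delta$ and record
$$Y=\delta\langle z,e_{t+1}-e_t\rangle.$$
Then $|Y-\langle B_t^\top z,w\rangle|\le\delta$. The probe is *successful* if $|Y|\ge\rho+2\delta$.

**Lemma 3.3** *After a successful probe, the correction $u_{t+1}=-\frac{\delta}{2\kappa^3}|e|\operatorname{sign}(Y)\,w$ satisfies*
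$$|e+B_{t+1}u_{t+1}|^2\le(1-c)|e|^2,\qquad c=\frac{\delta^2}{4\kappa^4}.$$

**Proof** Lemma 3.2 gives $\operatorname{sign}(Y)\langle z,B_{t+1}w\rangle\ge\delta/(2\kappa)$. Also $|B_{t+1}w|\le\kappa$. Expanding the square gives the bound $(1-2c+c)|e|^2$. ∎

### 3.1 Deterministic Controllers

**Theorem 3.4** *Let $\mu=2\sin(\pi/(2m))$.*

1. *If $\theta<\mu/(1+\mu\sqrt m)$, some deterministic controller keeps $|e_t|$ bounded, uniformly over time and environments.*
2. *Suppose that $\theta\ge2\pi/(m-1)$, or that $n<m$ and $\theta\ge\pi/(m-n)$. Then for every deterministic controller there is an oblivious environment with $|e_t|\ge t$ for all $t$.*

*Hence the critical value of $\rho$ lies between $(1-o(1))\pi/m$ and $(1+o(1))2\pi/m$. It is $(1+o(1))\pi/m$ if $n=o(m)$.*

**Proof** *Part 1.* The assumption gives $\theta<\mu(1-\rho\sqrt m)$. Choose $\delta$ so small that $s=\rho+3\delta$ satisfies
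$$\theta<\mu(1-s\sqrt m). \tag{3}$$
In each round, probe the coordinate vectors cyclically until a probe succeeds, and then apply the correction. We show that rounds have bounded length.

Suppose that the probes at times $0,\dots,J-1$ of a round all fail. Put $b_t=B_t^\top z/|B_t^\top z|$. Then $|b_{t+1}-b_t|\le\theta$, and $|b_t(i)|<s$ whenever coordinate $i$ is probed at time $t$.

Let $\ell_t(i)$ interpolate $b_t(i)$ linearly between consecutive probes of coordinate $i$. The whole vector $\ell_t$ is defined for $m-1\le t\le J-m$, and $|\ell_t|\le s\sqrt m$.

The discrete Wirtinger inequality (Fan et al., 1955) states that
$$\mu^2\sum_{j=0}^m h_j^2\le\sum_{j=0}^{m-1}(h_{j+1}-h_j)^2\qquad\text{if }h_0=h_m=0.$$
Apply it to $b_t(i)-\ell_t(i)$ between consecutive probes of $i$. On such an interval the increments of $\ell_t(i)$ equal the mean increment of $b_t(i)$, so subtracting them can only decrease the sum of squared increments. Summing over intervals and coordinates gives
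$$\mu^2(J-2m)(1-s\sqrt m)^2\le J\theta^2.$$
By (3) this fails for large $J$. So every round has at most $J_0$ steps, for a constant $J_0$.

By Lemma 3.3, a round that starts with error $e$ ends with error at most $\sqrt{1-c}\,|e|+J_0(\kappa/\delta+1)$. Inside the round the error is at most $|e|+J_0(\kappa/\delta+1)$. This proves boundedness.

*Part 2.* Now let $z$ be the first coordinate vector, and set $d_t=z$. It suffices to arrange $\langle z,B_tu_t\rangle=0$ for all $t$. For an integer $k\ge1$, define the windows
$$I_j=\{t\ge0:(j-1)k<t<(j+1)k\},\qquad j\ge0.$$
Each has at most $2k-1$ elements.

Under the first assumption take $k=\lfloor m/2\rfloor$. We simulate the controller, answering $u_t$ with a vector $v_t\in z^\perp\subset\mathbb R^m$. The first $n$ coordinates of $v_t$ play the role of $B_tu_t$.

With $j=\lfloor t/k\rfloor$, choose $v_t$ so that $u_s\mapsto v_s$, for $s\in I_j$ and $s\le t$, defines a linear isometry into $z^\perp$. This is possible by induction. The earlier pairs already define such an isometry, and $2k-1\le\dim z^\perp$.

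Extend the isometry of the full window $I_j$ to a rotation $A_j$. The determinant can be made positive because the inputs of the window span a proper subspace. The rotation $A_j^\top A_{j+1}$ fixes $u_t$ for $jk<t<(j+1)k$. Therefore
$$G_t=A_j(A_j^\top A_{j+1})^{(t-jk)/k},\qquad jk\le t\le(j+1)k,$$
satisfies $G_tu_t=v_t$ and $\angle(G_t,G_{t+1})\le\pi/k\le\theta$. The first $n$ rows of $G_t$ form a fixed $\rho$-varying sequence that reproduces the simulation.

Under the second assumption take $k=\lfloor(m-n+1)/2\rfloor$. Let rows $2,\dots,n$ be fixed orthonormal vectors, with orthogonal complement $W$. Simulate the controller with these rows and with the first coordinate of $B_tu_t$ set to zero. This determines all the inputs.

Since $2k-1<\dim W$, there are unit vectors $g_j\in W$ orthogonal to all $u_t$ with $t\in I_j$. Choose their signs so that $\langle g_j,g_{j+1}\rangle\ge0$. Let the first row equal $g_j$ at time $jk$ and move to $g_{j+1}$ along the shorter arc in $k$ equal steps. It is then always orthogonal to the current input. Each step is a rotation inside $W$ by at most $\pi/(2k)\le\theta$, so Lemma 3.2 applies. ∎

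The first bound resembles a sampling theorem. Asymptotically, it suffices to test every input once while the control direction makes half a turn.

### 3.2 Randomized Controllers

**Theorem 3.5** *For every $\rho<1$,*
$$\mathcal E_{\rm obl}\le\frac{256\,\kappa^6m^3}{\cos^3\theta},\qquad \mathcal E_{\rm rand}\le\frac{30000\,\kappa^5m^4}{\cos^{m+5}\theta}.$$

**Proof** Rounds have two steps. The first probes a fresh uniformly random unit vector $w$. Suppose that the second input satisfies
$$\mathbb E\big[\,|e+B_{t+1}u_{t+1}|^2\mid\text{past before the round}\big]\le(1-\nu)|e|^2. \tag{4}$$
The probe and the two disturbances add a vector of length at most $3\kappa/\delta$. By Minkowski's inequality, $M_t=(\mathbb E|e_t|^2)^{1/2}$ satisfies
$$M_{t+2}\le(1-\nu/2)M_t+3\kappa/\delta,\qquad M_{t+1}\le M_t+2\kappa/\delta$$
for even $t$. Hence
$$\sup_tM_t\le\frac{8\kappa}{\delta\nu}. \tag{5}$$

*Oblivious environments.* Put $g=\cos\theta/(2m)$ and $\delta=g/\kappa$, and use
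$$u_{t+1}=-\frac{g}{4\kappa^4}|e|\,Yw.$$
The vectors $a=B_t^\top z$ and $a'=B_{t+1}^\top z$ do not depend on $w$. By Lemma 3.2, $\langle a,a'\rangle\ge\cos\theta$. Thus, conditionally on the past,
$$\mathbb E\big[Y\langle a',w\rangle\big]\ge\langle a,a'\rangle/m-\delta\kappa\ge g.$$
Since $|Y|\le2\kappa$, expanding the square gives (4) with $\nu=g^2/(4\kappa^4)$. Now (5) gives the first bound.

*General environments.* Put $\delta=\cos^2\theta/(6m)$. Apply the correction of Lemma 3.3 if the probe succeeds, and apply zero otherwise.

The matrix $B_t$ is chosen before $w$, and $|B_t^\top z|\ge1$. So the conditional probability of success is at least $\Pr(w(1)\ge s)$, where $s=\rho+3\delta<1$.

Let $\omega_j$ be the volume of the unit ball in $\mathbb R^j$. A spherical cap has at least the area of its base, and $\omega_m\le2\omega_{m-1}$. Also $1-s^2\ge(1-1/m)\cos^2\theta$. Therefore
$$\Pr(w(1)\ge s)\ge\frac{\omega_{m-1}(1-s^2)^{(m-1)/2}}{m\,\omega_m}\ge\frac{\cos^{m-1}\theta}{4m}.$$
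So (4) holds with $\nu=c\cos^{m-1}\theta/(4m)$, and (5) gives the second bound. ∎

### 3.3 An Environment that Renews its Randomness

We now show that the exponential factor in Theorem 3.5 is necessary. Let $z$ be the first coordinate vector and let $d_t=z$. The aim is to keep
$$y_t=\langle z,B_tu_t\rangle$$
symmetrically distributed, given everything the controller knows. The controller then cannot oppose the disturbance.

A uniformly random rotation has this property at the start. Each observation breaks the symmetry slightly, and a small rotation repairs it. However, each observation also uses up one dimension of randomness, so this alone lasts only $m$ steps.

The matrix therefore has to be redrawn slowly, while it is under observation. We move it along a random rotation with few distinct angles, which observations can expose only on a small invariant subspace. One further small move makes the unexposed part exactly uniform.

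Fix an integer $N\ge2$ such that $m\ge12N^2$ and $\eta:=4\pi/N<\theta$. Define
$$p=\cos^{m-11N^2}(\theta-\eta),\qquad q=2N\exp\Big(-\frac{m^2}{320N^4}\Big). \tag{6}$$
Let $m'$ be the largest multiple of $2N$ not exceeding $m$. We first describe an *ideal process* $G_t\in SO(m')$, which may occasionally move too fast. The matrix $B_t$ consists of the first $n$ rows of $G_t\oplus I_{m-m'}$. Within the construction, $u_t$ denotes the first $m'$ coordinates of the input.

For the analysis, some information is declared *public*. It includes the controller's seed and all past products $G_su_s$, so the current input is always public. A random rotation $H$ is *uniform off $S$* if the subspace $S$ and the restriction $H|_S$ are public and, given all public information, $H$ is uniform among the rotations with this restriction.

The matrix in use is always a product $HQ$ of two variables. Initially $H$ is uniform, $Q=I$ and $S=\{0\}$. Each time step ends with one call of the following operation.

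**Repair$(v,v')$.** The vectors $v,v'$ are public. Publish $Hv$ and $Hv'$, and put $S'=S+\operatorname{span}(v,v')$. Let $z'$ be the normalized projection of $z$ on $(HS')^\perp$, and let $\varphi_t$ be the angle between $z'$ and $z$. Let $O$ be the plane rotation by $\varphi_t$ that takes $z'$ to $z$. Replace $H$ by $OH$ and $S$ by $S'$.

The process repeats the following cycle.

1. **Turning ($N$ time steps).** Put $\alpha_i=(i-\frac12)\pi/N$ for $i=1,\dots,N$. Draw an independent skew-symmetric $K$, uniform among those with eigenvalues $\pm\mathrm i\alpha_i$, all of equal multiplicity. In step $j=0,\dots,N-1$ use $Q=\exp(jK/N)$. Let $L$ be the smallest $K$-invariant subspace containing the inputs of this stage, including $u_t$. Publish $L$ and $K|_L$. This makes $Qu_t$ public. Call Repair$(Qu_t,0)$.

2. **Redrawing the angles (no time step).** Write $K|_{L^\perp}=UK_0U^\top$, where $K_0$ is block diagonal with its angles in increasing order. Choose the isometry $U$ uniformly among all that satisfy this equation. Draw the increasingly ordered angles of an independent uniform rotation of dimension $\dim L^\perp$, and let $R$ be the block diagonal rotation with these angles. Set $Q=\exp K$ on $L$ and $Q=URU^\top$ on $L^\perp$. Choose public vectors $w_1,\dots,w_{2N^2}$ spanning $L$.

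3. **Clearing ($2N^2$ time steps).** Keep $Q$ fixed. In step $i$, publish $Qu_t$, add $u_t$ to $L$, and call Repair$(Qu_t,Qw_i)$.

4. **Renaming (no time step).** Replace $(H,Q,S)$ by $(HQ,I,L)$.

The matrix $G_t$ depends only on the environment's own randomness and on $u_0,\dots,u_{t-1}$. Let $\mathcal F_t$ be the public information just before the repair of step $t$.

**Lemma 3.6** *The ideal process is almost surely well defined. For every $t$:*

1. *Given $\mathcal F_t$, the pairs $(y_t,\varphi_t)$ and $(-y_t,\varphi_t)$ have the same law.*
2. *$\Pr(\varphi_t>\theta-\eta\mid\mathcal F_t)\le p$.*
3. *$\angle(G_t,G_{t+1})\le\varphi_t+\eta$, except on an event of probability at most $q$.*

**Proof** We prove by induction that the following invariant holds:

> $H$ is uniform off $S$, $HS\perp z$, and $H$ is conditionally independent of the current $K$ and $Q$. At the start of each cycle, $\dim S\le4N^2$.

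Within a cycle we then have $\dim S\le4N^2+N+4N^2\le9N^2$.

Each publication concerns either $H$ alone or $(K,Q)$ alone, evaluated at public vectors. It therefore preserves conditional independence.

*Repairs.* After $Hv$ and $Hv'$ are published, $H$ is uniform off $S'$, by Lemma A.1. The rotation $O$ is public, so $OH$ is also uniform off $S'$. Since $HS'\perp z'$, we have $OHS'\perp z$.

*Turning.* We claim that $K|_{L^\perp}$ stays conditionally uniform among the skew-symmetric maps with eigenvalues $\pm\mathrm i\alpha_i$ of equal multiplicity. Let $u'$ be the component of the new input in the old $L^\perp$. If $u'=0$, nothing changes.

Otherwise $u'$ almost surely has a nonzero projection on each of the $N$ spaces $\ker(K^2+\alpha_i^2)\cap L^\perp$. It therefore generates an invariant subspace made of exactly one plane from each of them. The remaining multiplicities are again equal.

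Apply Lemma A.1 to the list $(K^ju')_{j\le2N}$ and to conjugation by the orthogonal maps that fix $u'$ and every vector of the old $L$. The conditional law of $K$ is then invariant under conjugation by the orthogonal group of the new $L^\perp$. This group acts transitively on the possible restrictions of $K$, which proves the claim. At the end of the stage, $\dim L\le2N^2$.

*Redrawing.* By the claim, $U$ is conditionally a uniform isometry onto $L^\perp$. A uniform rotation is invariant in law under orthogonal conjugation, and its angles determine its orthogonal conjugacy class. Hence $URU^\top$ is a uniform rotation of $L^\perp$. Thus $Q$ is uniform off $L$, and it is conditionally independent of $H$.

*Clearing and renaming.* By Lemma A.1, $Q$ stays uniform off $L$ as $L$ grows. At the end of the stage, $\dim L\le4N^2$ and $QL\subseteq S$. So $(HQ)|_L$ is public and $HQL\perp z$.

The conditional law of $Q$ is invariant under right multiplication by rotations that fix $L$ pointwise. By independence, so is the law of $HQ$. Therefore $HQ$ is uniform off $L$, and the next cycle starts with the invariant restored.

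We can now prove the three statements. Consider the repair of step $t$. The space $W=(HS)^\perp$ contains $z$, and its dimension $d$ satisfies
$$d-2\ge m-2N-9N^2-2\ge m-11N^2>0.$$
Given $\mathcal F_t$, the rotation $H$ maps an orthonormal basis of $S'\cap S^\perp$ to a uniform orthonormal frame of at most two vectors in $W$. Reflecting this frame in the hyperplane $z^\perp$ preserves its law. The reflection preserves $\varphi_t$ and reverses $y_t=\langle z,HQu_t\rangle$. This proves statement 1.

For a frame of two vectors, $\cos^2\varphi_t$ has the $\mathrm{Beta}((d-2)/2,1)$ distribution. In particular $z'$ is almost surely defined, and
$$\Pr(\varphi_t>\theta-\eta\mid\mathcal F_t)=\cos^{d-2}(\theta-\eta)\le p.$$
For a smaller frame the angle is stochastically smaller. This proves statement 2.

Finally, in one step $H$ moves by $\varphi_t$. During turning, $Q$ moves by at most $\pi/N$ per step. During clearing it does not move, and renaming leaves $HQ$ unchanged.

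At a redrawing, $Q$ moves by at most $\pi/N$ to $\exp K$, and then by the largest difference between corresponding old and new angles. We have $\dim L^\perp\ge m/2$, so Lemma B.1 bounds this difference by $3\pi/N$, except with probability $q$. This proves statement 3. ∎

The *real environment* follows the ideal process until the first proposed move with $\angle(G_t,G_{t+1})>\theta$. It refuses that move and keeps its matrix fixed from then on. By Lemma 3.2, it is $\rho$-varying for every $\kappa\ge1$.

**Lemma 3.7** *In the real environment, every controller satisfies the following.*

1. *If $T$ is an integer with $2\le T\le\min\{(2p)^{-1},(72q)^{-1/3}\}$, then $\sup_t(\mathbb E|e_t|^2)^{1/2}\ge T/4$.*
2. *For every $r>0$ and every integer $T\ge1$,*
$$\Pr\Big(\max_{t\le T}|e_t|\le r\Big)\le\frac{3r+2}{T}+T(p+q).$$

**Proof** Run the controller in both processes with the same randomness. Below, $y_t$ and $\varphi_t$ belong to the ideal process and $e_t$ to the real one.

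Let $A_t$ be the event that $\varphi_s\le\theta-\eta$ for all $s<t$. Let $D$ be the event that no exception in statement 3 of Lemma 3.6 occurs before time $T$. Then $\Pr(D^c)\le Tq$. On $A_T\cap D$ the two processes agree up to time $T$.

For a level $\Lambda$, put $\bar y_t=y_t\mathbf 1\{|y_t|\le\Lambda\}$. Truncation preserves the symmetry in Lemma 3.6.

*Part 1.* Take $\Lambda=8T^2$ and $Z_t=T+\sum_{s<t}\bar y_s$. Symmetry and convexity of the positive part give
$$\mathbb E\big[Z_{t+1}^+\mathbf 1_{A_{t+1}}\mid\mathcal F_t\big]
=\mathbb E\Big[\tfrac{(Z_t+\bar y_t)^++(Z_t-\bar y_t)^+}{2}\,\mathbf 1_{A_{t+1}}\,\Big|\,\mathcal F_t\Big]
\ge(1-p)Z_t^+\mathbf 1_{A_t}.$$
Hence
$$\mathbb E\big[Z_T^+\mathbf 1_{A_T}\big]\ge T(1-p)^T\ge T/2.$$

On $A_T\cap D$ we have $\langle z,e_T\rangle=T+\sum_{s<T}y_s$ and $|y_s|\le|e_s|+|e_{s+1}|+1$. On this event, therefore,
$$Z_T^+\le|e_T|+\frac1\Lambda\sum_{s<T}\big(|e_s|+|e_{s+1}|+1\big)^2.$$
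On $D^c$ we use $Z_T^+\le9T^3$. If $M=\sup_t(\mathbb E|e_t|^2)^{1/2}$ were smaller than $T/4$, we would obtain
$$\frac T2\le M+\frac{T(2M+1)^2}{8T^2}+9T^4q<\frac T4+\frac T8+\frac T8,$$
which is impossible.

*Part 2.* Let $\tau$ be the first time at which the first coordinate of the ideal error exceeds $r$ in absolute value. Take $\Lambda=2r+1$. No increment is truncated before the exit step, so
$$\sum_{s<\tau\wedge T}(\bar y_s+1)\le r+\Lambda+1=3r+2.$$
Each $\bar y_s$ has conditional mean zero. Thus $\mathbb E[\tau\wedge T]\le3r+2$, and $\Pr(\tau>T)\le(3r+2)/T$. The two processes differ by time $T$ with probability at most $T(p+q)$. ∎

Part 2 shows that large errors are not confined to rare trajectories. With high probability, the error leaves any ball whose radius is much smaller than $1/(p+q)$.

### 3.4 The Minimax Tracking Error

**Theorem 3.8** *Fix $\kappa\ge1$ and $\rho_0<1$. There is a constant $C=C(\kappa,\rho_0)$ such that, for all $m\ge2$, $1\le n\le m$ and $0\le\rho\le\rho_0$,*
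$$\big|\log\mathcal E_{\rm rand}-\Gamma\big|\le C\big(\Gamma^{3/4}+\log m\big),\qquad\text{where }\ \Gamma=\frac m2\log\frac1{1-\rho^2}.$$
*In particular, in this range:*

- *$\mathcal E_{\rm rand}=(1-\rho^2)^{-(1+o(1))m/2}$ whenever $m\rho^2/\log m\to\infty$;*
- *$\mathcal E_{\rm rand}$ is polynomially bounded in $m$ if and only if $\rho=O(\sqrt{\log m/m})$.*

**Proof** Since $\Gamma=m\log(1/\cos\theta)$, Theorem 3.5 gives the upper bound.

For the lower bound we may assume that $\Gamma$ exceeds a large constant depending on $\rho_0$, because $\mathcal E_{\rm rand}\ge1$. All implied constants below depend only on $\rho_0$. We have $\Gamma=O(m)$, and both $\theta$ and $\tan\theta$ are of order $\sqrt{\Gamma/m}$. Choose
$$N=\Big\lfloor\Big(\frac{m^2}{960\,\Gamma}\Big)^{1/4}\Big\rfloor.$$
For large $\Gamma$ this gives $N\ge2$, $m\ge12N^2$ and $\eta=O(\Gamma^{1/4}/\sqrt m)<\theta$.

The derivative of $\log(1/\cos x)$ is $\tan x$. Hence (6) gives
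$$\log\frac1p\ge\Gamma-m\eta\tan\theta-\frac{11N^2\Gamma}m\ge\Gamma-O(\Gamma^{3/4}),\qquad q\le2m\exp(-3\Gamma).$$
It follows that $T_*=\min\{(2p)^{-1},(72q)^{-1/3}\}$ satisfies
$$\log T_*\ge\Gamma-O(\Gamma^{3/4}+\log m).$$
If $T_*\ge2$, Lemma 3.7 with $T=\lfloor T_*\rfloor$ gives $\mathcal E_{\rm rand}\ge T_*/8$. If $T_*<2$, the same inequality follows from $\mathcal E_{\rm rand}\ge1$. ∎

## 4. Illustration: Event-learning without Sign-properness

Return to the plant (1), with $|f_t|\le F$ and $\rho$-varying matrices. Partition a workspace of diameter $D_0$ into finitely many cells. Assume that each cell contains a closed ball of radius $r$ around a chosen center.

At the start of an event, the learner observes its cell and selects a desired cell $y^d$. The event lasts $1/\Delta$ steps, which we take to be an integer. If it ends outside the workspace, the system is restarted inside. In the base MDP, the desired cell is always reached.

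**Corollary 4.1** *Let $M$ be the second bound of Theorem 3.5, or the first bound if the environment is oblivious. There is a randomized controller for which the learner faces an ε-MDP with*
$$\varepsilon=2\Big(\frac{\Delta(F+D_0)M}{r}\Big)^2.$$

**Proof** In each event, let the reference move uniformly from the actual state to the center of $y^d$. Its speed is at most $D_0$. Divide the tracking error by $\Delta(F+D_0)$ and the input by $F+D_0$. This gives (2).

Start the controller of Theorem 3.5 afresh for the event. Conditionally on the whole past, Markov's inequality bounds the probability of missing $y^d$ by $(\Delta(F+D_0)M/r)^2$. The $L_1$ distance from the point mass at $y^d$ is twice the probability of missing. ∎

The corollary is a counterpart of Corollary 4.3 of Szita et al. (2002) for the plant (1). It uses no approximate inverse dynamics, and its dependence on the time step is explicit.

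If the input matrix changes at rate $\Omega$ in physical time, then $\rho=\Omega\Delta$. Theorem 3.4 says that bounded deterministic tracking needs a sampling frequency of order $\Omega m$. By Theorem 3.8, randomized tracking with polynomial normalized error needs a frequency of order $\Omega\sqrt{m/\log m}$. Both orders are also sufficient.

## 5. Conclusions

For the tracking problem (2), the tolerable speed of change is governed by the number of inputs and by who can predict whom. It is of order $1/m$ for deterministic controllers. It is of order $\sqrt{\log m/m}$ for randomized controllers with polynomial error. It is of order one if, in addition, the matrices do not react to the past. In the reactive case we also found the exact exponent of the error beyond the limit.

Control with an unknown but constant input direction goes back to Nussbaum (1983). Multivariable versions were given by Byrnes and Willems (1984) and Ilchmann and Logemann (1992). The closest positive result we know is that of Scheinker and Krstić (2013), who handle unknown time-varying directions in continuous time by a sufficiently fast dither. Sufficient bounds on the rate of variation are also known for particular adaptive schemes (Sung et al., 2020). These works do not give limits that apply to every sampled controller.

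Limits of that kind were studied by Xie and Guo (2000) and Xue and Guo (2002), for scalar plants with a fixed unknown nonlinearity. Recent sharp results concern scalar plants with fixed unknown parameters (Ho, 2026, Liu, 2026). Chen and Hazan (2021) proved an exponential lower bound for controlling an unknown fixed linear system, where the cost comes from instability during identification. Our plant has no exponentially unstable mode, and for a fixed matrix its error is polynomial. The exponential cost in Theorem 3.8 is due to variation alone.

Several of our tools are standard. The oblivious controller uses a random-direction gradient estimate in the spirit of Spall (1992). The simulation in Theorem 3.4 is a resisting-oracle argument (Nemirovsky and Yudin, 1983). Conditioning an invariant random matrix on adaptive queries is familiar from matrix-vector lower bounds (Simchowitz et al., 2018, Braverman et al., 2020). Those arguments end once the queries exhaust the dimension. The renewal cycle of Section 3.3 is what lets ours continue for exponentially many steps.

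Some questions remain open. The deterministic constant is only located between $\pi$ and $2\pi$ when $n$ is comparable to $m$. Theorem 3.8 concerns the worst error over time, and we have not treated the long-run average. Our controllers also rely on full actuation and unconstrained inputs, so they do not cover underactuated systems such as the two-link pendulum.

## Appendix A. Conditioning an Invariant Distribution

The following standard fact is used in Lemma 3.6.

**Lemma A.1** *Let a compact group act continuously on two Euclidean spaces, and let $f$ be a measurable equivariant map between them. If $Z$ has an invariant law, then for almost every value $y$ of $f(Z)$, the conditional law of $Z$ given $f(Z)=y$ is invariant under the stabilizer of $y$.*

**Proof** Represent $Z$ as $gZ'$, where $Z'$ is a copy of $Z$ and $g$ is an independent Haar-distributed group element. Given $Z'$ and $gf(Z')=y$, the element $g$ is uniform on the coset $\{h:hf(Z')=y\}$. This law is invariant under left multiplication by the stabilizer of $y$. Now average over $Z'$. ∎

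For a rotation $H$ that is uniform off $S$, use left multiplication by the rotations that fix $HS$ pointwise, and take $f(H)=(Hv,Hv')$. The stabilizer acts transitively on the rotations with the given restriction to $S'=S+\operatorname{span}(v,v')$. So $H$ becomes uniform off $S'$.

## Appendix B. The Angles of a Random Rotation

We use two known facts about a uniform rotation $R\in SO(d)$ with $d=2k\ge4$ (Meckes, 2019, Chapters 3 and 5).

1. Its $k$ angles have intensity $\frac1\pi\big(1+2\sum_{j=1}^{k-1}\cos^2(j\psi)\big)$ on $[0,\pi]$.
2. If $\Phi$ is $\lambda$-Lipschitz in the Frobenius norm, then
$$\Pr\big(|\Phi(R)-\mathbb E\Phi(R)|\ge a\big)\le2\exp\Big(-\frac{(d-2)a^2}{24\lambda^2}\Big).$$

**Lemma B.1** *Let $d=2Nr$ with integers $N,r\ge2$. Let $\psi_1\le\dots\le\psi_{Nr}$ be the angles of a uniform rotation in $SO(d)$, and put $\alpha_i=(i-\frac12)\pi/N$. Then*
$$\Pr\Big(\max_j|\psi_j-\alpha_{\lceil j/r\rceil}|>\frac{3\pi}N\Big)\le2N\exp\Big(-\frac{d^2}{80N^4}\Big).$$

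**Proof** Put $h=\pi/N$, and let $C_i$ count the angles in $[0,ih]$. Integrating the intensity gives
$$\mathbb EC_i=ir+\frac1{2\pi}\sum_{j=1}^{k-1}\frac{\sin(2jih)}j.$$
The partial sums of $\sum_j\sin(jx)/j$ are bounded by $2$ in absolute value. Hence $|\mathbb EC_i-ir|\le1$.

For $0\le i<N$, let $\phi_i$ equal one on $[0,ih]$, vanish from $(i+1)h$ on, and be linear in between. Put $\Phi_i=\sum_j\phi_i(\psi_j)$. Then $C_i\le\Phi_i\le C_{i+1}$.

The function $\Phi_i$ is half the sum of $\phi_i(|\arg\zeta|)$ over all $d$ eigenvalues $\zeta$. Each summand is $\pi/(2h)$-Lipschitz on the unit circle. By the Hoffman–Wielandt inequality, the eigenvalues of two normal matrices can be matched with $\ell_2$ distance at most the Frobenius distance of the matrices. So $\Phi_i$ is $(\sqrt d/h)$-Lipschitz.

Apply the concentration inequality with $a=r/2=d/(4N)$. Outside an event of probability at most
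$$2N\exp\Big(-\frac{\pi^2d(d-2)}{384N^4}\Big)\le2N\exp\Big(-\frac{d^2}{80N^4}\Big),$$
all the $\Phi_i$ are within $r/2$ of their means. Since $r\ge2$, this gives
$$(i-2)r\le C_i\le(i+2)r\qquad(0\le i\le N).$$

Let $(i-1)r<j\le ir$. If $i+2\le N$, then $C_{i+2}\ge j$, so $\psi_j\le(i+2)h$. If $i\ge3$, then $C_{i-3}<j$, so $\psi_j\ge(i-3)h$. In the remaining cases these two bounds are trivial. Thus $|\psi_j-\alpha_i|\le5h/2$. ∎
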